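# Recovering Block-Stochastic Segmentations without an Eigengap, from Three Random Links per Pixel

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk has piecewise constant eigenvectors when its transition matrix is block-stochastic. Spectral segmentation finds them when their eigenvalues are the largest ones, but in general finding them is NP-hard. We show that a little discrete randomness can replace the eigengap. The similarity matrix is arbitrary, except that it is block-stochastic for a bounded number of segments of linear size, and that it contains an independent random 3-regular graph, of any positive weight, inside each segment. We prove that with high probability a polynomial time spectral algorithm recovers the segments and their number exactly. It tolerates adversarial errors of relative size $n^{-C\log Q}$, where $Q$ bounds the ratio of the degrees to the link weight. The main step is a result on random matrices. For every real symmetric $M$ with absolute row sums at most $Q$, the sum of $M$ and a random regular graph of fixed degree at least 3 has a number of eigenvalues of modulus below $n^{-C\log Q}$ that is bounded in probability. This scale is optimal up to the constant $C$.

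## 1 Introduction

Meilă and Shi [16] explained spectral segmentation by reading the similarities between pixels as a random walk. They showed that the walk has $k$ piecewise constant eigenvectors when it can be aggregated into a chain on $k$ segments. Eigenvectors can therefore group pixels whose transitions are alike, even if the segments are strongly connected to each other.

To turn this into an algorithm they needed a second assumption: the $k$ eigenvalues of the aggregated chain must exceed the other $n-k$, which they called *spurious*. Later guarantees, such as [19, 22], rest on a gap of the same kind. Some assumption is unavoidable. A perfect code in a 3-regular graph is the same thing as an aggregation into two states with transition rows $(0,1)$ and $(1/3,2/3)$, and deciding whether one exists is NP-complete [14].

This paper shows that the hard instances are fragile. An adversary chooses the similarities, including the aggregated chain, and each pixel then receives three random links within its segment. The links may be far too weak to create a gap. They nevertheless prevent spurious eigenvalues from accumulating very close to the informative ones, and this is enough for exact recovery. We assume throughout that the number of segments is bounded and that each holds a fixed fraction of the pixels.

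Section 2 defines the model, Section 3 counts the spurious eigenvalues and Section 4 gives the algorithm. Section 5 discusses earlier work. The longer proofs are in the appendices. We speak of pixels and segments, but the results apply to any similarity data.

## 2 Block-stochastic matrices and random links

Let $I$ be a set of $n$ pixels, with a symmetric nonnegative similarity matrix $S$. The degrees $d_i=\sum_j S_{ij}$ form a diagonal matrix $D$, and the walk has transition matrix $P=D^{-1}S$. Write $P_{iA}=\sum_{j\in A}P_{ij}$.

The *defect* of a partition is the largest value of $|P_{iA}-P_{i'A}|$, where $A$ is one of its sets and $i,i'$ lie in a common set. We call $S$ *block-stochastic* for $\Delta=(A_1,\dots,A_k)$ if $\Delta$ has defect zero. The common values $P_{iA_t}$, $i\in A_s$, then form a $k\times k$ matrix $\hat P$, which we allow to be singular. The vectors that are piecewise constant on $\Delta$ form an invariant subspace of $P$, on which $P$ has the eigenvalues of $\hat P$.

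Fix $k$, an integer $b\ge3$ and $\gamma>0$. Assume that $n_s=|A_s|\ge\gamma n$ and that $bn_s$ is even. On each segment draw independently a uniformly random simple $b$-regular graph. We call its edges *links*, and denote by $R$ the adjacency matrix of all the links. Our model is

$$S=S^0+wR, \tag{1}$$

where $w>0$ and the symmetric nonnegative matrix $S^0$ are arbitrary and are chosen before $R$.

The matrices $R$ and $b\,\mathrm{Id}$ have the same row sums over every segment. So $D$, the defect of $\Delta$ and $\hat P$ do not depend on $R$. There are two natural ways to obtain a block-stochastic $S$:

- Start from any block-stochastic matrix with positive diagonal, and move an amount $wb$ of each self-similarity onto the links. This changes no eigenvalue of $P$ by more than $2wb/\min_i d_i$.
- Take $w=1$, and let $S^0$ be any graph in which the number of neighbors in $A_t$ of a pixel of $A_s$ depends only on $s$ and $t$.

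The constants $c,C>0$ depend only on $b,k,\gamma$ and other fixed parameters. They never depend on the matrices or on $w$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, with the same uniformity. Unmarked norms are Euclidean.

## 3 The spurious eigenvalues

An eigenvalue $\theta$ of $\hat P$ is known before the links are drawn. Its eigenspace in $P$ is the kernel of $M+R$, where $M=(S^0-\theta D)/w$. We know nothing about $M$ except its size, so we study arbitrary symmetric $M$. Let

$$Q\ge\max\Big\{10,\; b+\max_i\sum_j|M_{ij}|\Big\},\qquad \Lambda=Q^{\ln n}=n^{\ln Q}. \tag{2}$$

**Theorem 1** *There is a constant $C$ such that, for every real symmetric $M$ and every $Q$ satisfying (2), the number $N$ of eigenvalues of $M+R$ in $[-\Lambda^{-C},\Lambda^{-C}]$ obeys*

$$\Pr[N\ge t]\le C\,2^{-t/2}+o(1),$$

*uniformly in $t$.*

For bounded $Q$ the interval has inverse polynomial width. The bound on the dimension of the exact kernel holds with no restriction on $M$ beyond symmetry.

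The proof, in Appendix A, has three steps. First, an approximate null vector has many entries that are not too small. Second, a space of such vectors of large dimension cannot be small on a fixed fraction of every segment. Third, if there is such a space, exchanging the endpoints of two links often increases a regularized determinant a great deal and rarely decreases it as much. Exchanges are reversible, so this situation must be rare.

Two links per pixel would not suffice for Theorem 1. With $b=2$ and $M=-2\,\mathrm{Id}$, the kernel has one dimension for each cycle, and the number of cycles grows like $\log n$. The width of the interval cannot be improved either, except for the value of $C$.

**Proposition 2** *For every $Q\ge4b$ there is a diagonal $M$ satisfying (2) such that w.h.p. $M+R$ has at least $\lfloor n^{1/4}\rfloor$ eigenvalues in $[-\Lambda^{-c},\Lambda^{-c}]$.*

*Proof.* Mark $\lfloor n^{1/4}\rfloor$ pixels, and put $q=2/Q$ and $\ell=\lfloor\frac18\log_b n\rfloor$. Let $M_{ii}=-bq$ at marked pixels and $M_{ii}=-1/q-(b-1)q$ elsewhere. The balls of radius $\ell+1$ around the marked pixels contain $O(n^{3/8})$ pixels in all, so w.h.p. they are disjoint trees.

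For a marked pixel, let $x$ equal $q^r$ at distance $r\le\ell$ from it, and $0$ further away. Then $(M+R)x$ vanishes except at distances $\ell$ and $\ell+1$, where its entries have modulus at most $q^\ell$. Its norm is at most $\sqrt{2b}\,(q\sqrt b)^\ell\le\sqrt{2b}\,Q^{-\ell/2}$, while $\|x\|\ge1$. These vectors have disjoint supports, and so do their images. The min-max principle gives the claim. ∎

## 4 Finding the piecewise constant eigenvectors

Theorem 1 places the segment indicators in a space of small dimension, where we can search for them. We also need to recognize the right answer. Fix an upper bound $K\ge k$.

**Proposition 3** *In model (1), let $Q=\max\{10,\,2\max_i d_i/w\}$. W.h.p., in every partition with at most $K$ sets and defect at most $1/(2Q)$, each set is a union of segments of $\Delta$.*

The algorithm receives an observed matrix $\tilde S$, the bound $K$ and a resolution $\zeta>0$.

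1. Compute the eigenvalues and eigenvectors of the transition matrix $\tilde P$ of $\tilde S$.
2. For each $K$-tuple of eigenvalues, with repetition allowed, let $V$ be the span of the eigenvectors whose eigenvalues are within $\zeta$ of a member of the tuple. Skip the tuple if $r=\dim V$ exceeds $\log_2n$.
3. Choose pivots $j_1,\dots,j_r$ as follows. Take a nonzero $v_l\in V$ that vanishes at $j_1,\dots,j_{l-1}$, and let $j_l$ be a pixel where $|v_l|$ is largest.
4. For each labeling of the pivots by $1,\dots,K$, extend the $K$ label indicators from the pivots to vectors of $V$. Give every pixel the label whose vector is largest there.
5. Among the partitions so obtained whose defect for $\tilde P$ is at most $\zeta$, return one with the most nonempty sets.

This takes one eigendecomposition and $n^{O(K)}$ arithmetic operations. It uses no knowledge of $\hat P$, of $k$, or of which entries contain links.

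**Theorem 4** *Let $S$ follow model (1) and be block-stochastic for $\Delta$. Let $Q$ be as in Proposition 3 and $\Lambda=n^{\ln Q}$. There is a constant $C$ such that w.h.p. the following holds. For every $0<\zeta\le\Lambda^{-C}$ and every symmetric nonnegative $\tilde S$ with $\max_{ij}|\tilde S_{ij}-S_{ij}|\le w\zeta^2$, the algorithm returns $\Delta$.*

Both results are proved in Appendix B. The eigenvalues of $\hat P$ may lie anywhere in the spectrum, and the errors may be chosen after seeing the links. When there are no errors the theorem applies to every $w>0$, however small.

## 5 Relationship to other results

**Recovery without a gap.** The closest work treats graphs that are entirely random. In the regular block model each vertex has $d_1$ neighbors in its own half and $d_2$ in the other. Brito et al. [8] give an efficient algorithm when $(d_1-d_2)^2>4(d_1+d_2-1)$, that is, when there is an eigengap. Barucca [5] proposes searching inside the spectrum, and conjectures that efficient recovery needs no such condition. Theorem 4 contains the case $d_1\ge3$, by conditioning on the edges between the halves. Its scope is much wider, since everything except three links per pixel may be adversarial.

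Bandeira et al. [4] conjecture that, without a gap, detecting the partition becomes hard once a small constant level of noise is added. A restriction on the noise is therefore to be expected.

**Random regular graphs.** Huang [11] and Mészáros [17] proved that a random regular graph is nonsingular, by counting null vectors modulo a prime. Local laws are known for random regular graphs [13] and for random lifts [12], and bulk universality at fixed degree has been announced [18]. These results are finer than Theorem 1 for their own matrices. They rely on integer entries or on a tree-like structure, and an arbitrary real $M$ removes both.

**Smoothing an arbitrary matrix.** When the noise has a density, eigenvalue counts follow by averaging, as in [23, 1]. Our weights are fixed, and Proposition 2 shows that the answer is then different. Tao and Vu [21] treat discrete noise with $n^{\alpha}$ entries per row, and Shah, Srivastava and Zeng [20] treat Gaussian noise with polylogarithmically many. Litvak et al. [15] treat scalar shifts of regular digraphs of large degree. These papers bound the least singular value, which Theorem 1 does not. We know of no earlier estimate like Theorem 1 for an arbitrary matrix under a bounded number of unweighted links per row.

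**Borrowed ideas.** Splitting vectors at steep drops of their sorted entries follows [15]. Passing from unique continuation to an eigenvalue count under discrete disorder is the strategy of Bourgain and Kenig [7], and drift arguments for the rank go back to [9]. The volume and determinant potentials are standard in online learning. The entropy count in Proposition 3 is of the kind used in [3], and enumeration in a small eigenspace appears in [2].

## 6 Conclusions

Under model (1), similarity of transitions determines the segmentation and allows it to be computed, with no assumption on the order of the eigenvalues. The algorithm only needs few spurious eigenvalues close to the informative ones, and three random links per pixel ensure this whatever the remaining similarities are.

Several questions remain. We have not excluded a bounded number of spurious eigenvalues in the interval of Theorem 1. We have not treated a growing number of segments, or segments of very different sizes. Proposition 2 shows that our noise level is the right one for the eigenvalue count, but another algorithm might tolerate more.

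## A Proof of Theorem 1

Put $T=M+R$. Its operator norms for the Euclidean and the maximum norm are at most $Q$. We take $n$ large, so that $\Lambda\ge\max\{n^2,Q^2\}$.

We use the *pairing model*. Each pixel has $b$ half-edges, and the half-edges of each segment are paired uniformly at random. The result is simple with probability bounded below, and is then distributed as $R$ [6]. So statements that hold w.h.p. transfer to $R$. We also use two known properties that $R$ has w.h.p.

- **(E)** In each segment, all eigenvalues of the link graph other than the largest have modulus at most $0.95b$. This follows from the bound $2\sqrt{b-1}+o(1)$ of [10].
- **(C)** Every family of vertex-disjoint cycles has $o(n)$ members. This holds because the expected number of cycles of each fixed length is bounded [6].

### A.1 Approximate null vectors are not sparse

Let $U$ be a set of $m\le\gamma n/4$ pixels. A *flagging rule* scans the pixels outside $U$ in a fixed order and flags some of them. Its decision on a pixel may depend only on the links between $U$ and the pixels scanned earlier.

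**Lemma 5** *Fix $U$, a flagging rule and a constant $\kappa$. Consider the event that at most $\kappa m$ pixels are flagged, and at most $\sigma$ unflagged pixels outside $U$ have exactly one link to $U$. In the pairing model its probability is at most $C^m(m/n)^{(bm-\sigma)/2}$.*

*Proof.* Go through the half-edges at $U$ in order, and describe the partner of each one not yet paired. Call a step *new* if the partner is at an unflagged pixel outside $U$ that has not been met before. A new step has at most $bn$ descriptions.

Call the other steps *old*. An old step has at most $Cm$ descriptions, if we name a flagged pixel by its position in the list of flagged pixels. The complete description determines all partners, because we can rerun the scan and identify the flagged pixels one by one.

Suppose there are $f$ new steps and $g$ old ones, of which $a$ stay inside $U$. Then $bm=g+a+f$ and $f\le\sigma+g-a$, so $g\ge(bm-\sigma)/2$. A given set of $f+g$ pairs occurs with probability at most $(C/n)^{f+g}$. Multiply by $(bn)^f(Cm)^g$, and sum over the at most $2^{bm+1}$ patterns of new and old steps. ∎

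**Lemma 6** *There are constants $\varepsilon,C_0>0$ such that w.h.p. every $x\neq0$ with $\|Tx\|_\infty\le\Lambda^{-C_0}\|x\|_\infty$ has at least $\varepsilon n$ entries of modulus at least $\Lambda^{-C_0}\|x\|_\infty$.*

*Proof.* Let $G=Q^{C_0/12}$ with $C_0$ large. Write $x^*_m$ for the $m$-th largest of the $|x_i|$, and put $m_1=1$, $m_{l+1}=\lfloor1.1m_l\rfloor+1$. At most $12\ln n$ of the $m_l$ are below $n$. It therefore suffices to prove that $x^*_{m_{l+1}}\ge x^*_{m_l}/G$ whenever $m_l\le\varepsilon n$.

Suppose this first fails at $l$. Put $m=m_l$ and scale $x$ so that $x^*_m=1$. Then $\|x\|_\infty\le G^{l-1}$, so $\|Tx\|_\infty\le1/G$. Let $U_0\subseteq U$ be the positions of the $m$ largest and the $\lfloor1.1m\rfloor$ largest entries. Outside $U$ we have $|x_i|<1/G$.

Give a pixel whose rank is in $[m_j,m_{j+1})$ the height $h_i=l-j$. Then $|x_i|\le G^{h_i}$ on $U$, and $\sum_{i\in U}h_i\le\sum_{j\le l}m_j\le11m$. The number of choices for $U$, $U_0$, the heights and the signs of $x$ on $U_0$ is at most $C^m(n/m)^{1.1m}$. These data determine the box

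$$\mathcal B_0=\{\xi\in\mathbb R^U:\ |\xi_i|\le2G^{h_i}\text{ on }U,\ \ \mathrm{sign}(x_i)\,\xi_i\ge1/2\text{ on }U_0\}.$$

We extend vectors of $\mathbb R^U$ by zero.

Put $\rho=G^{-1/2}$ and $\beta=G^{-1/4}$. We define a flagging rule that maintains a convex set $\mathcal B$, initially $\mathcal B_0$. It flags $j$ if the slab $|(M\xi)_j|\le\rho$ contains less than a fraction $\beta$ of the volume of $\mathcal B$. Whether or not $j$ is flagged, it then reads the links between $j$ and $U$, and intersects $\mathcal B$ with the slab $|(T\xi)_j|\le\rho$. If the volume becomes zero, it flags nothing more.

Every $\xi\in\mathbb R^U$ with $\|\xi-x\|_\infty\le1/G$ lies in $\mathcal B_0$ and has $\|T\xi\|_\infty\le(Q+1)/G\le\rho$. This cube survives the whole scan. Hence the volume shrinks in total by a factor of at most $\prod_{i\in U}2G^{h_i+1}\le G^{14m}$.

A flagged pixel with no link to $U$ multiplies the volume by less than $\beta$. So at most $56m+b|U|$ pixels are flagged.

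Now let $j$ be unflagged, with a single link to $U$, and suppose that link ends in $U_0$. On the new set we have $|(M\xi)_j|\ge1/2-\rho\ge1/4$. In particular $(M\xi)_j$ is not identically zero. Let $p(t)$ be the fraction of the old set on which $(M\xi)_j\ge t$. By the Brunn–Minkowski inequality $p$ is log-concave. Since $j$ is unflagged, $p(\rho)\le p(-\rho)-\beta\le(1-\beta)p(-\rho)$. Therefore $p(1/4)\le(1-\beta)^{1/(8\rho)}$.

The same bound holds for the other tail. So this step multiplies the volume by at most $2\exp(-G^{1/4}/8)$, which is below $G^{-140}$ when $C_0$ is large. There are thus at most $0.1m$ such pixels.

Apply Lemma 5 to $U$, with $\sigma=0.1m+b(|U|-m)$. Since $b\ge3$, the probability for fixed data is at most $C^m(m/n)^{1.45m}$. The total probability is at most $\sum_{1\le m\le\varepsilon n}C^m(m/n)^{0.35m}$, which is $o(1)$ for small $\varepsilon$. ∎

### A.2 Large spaces of approximate null vectors fill a segment

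Put $\delta=1/(200k)$, and let $\Pi_V$ be the orthogonal projection on a subspace $V$. Say that $V$ *fills* $A_s$ at level $\tau$ if fewer than $\delta n_s$ pixels $i\in A_s$ have $\|\Pi_Ve_i\|\le\tau$. If $V$ does not fill $A_s$, then no subspace of $V$ does.

**Lemma 7** *There are constants $J$ and $C_1\ge1$ such that, with $\tau=\Lambda^{-C_1}$, the following holds w.h.p. Every subspace $V$ of dimension greater than $J$ on which $\|Tx\|\le\tau\|x\|$ fills some segment at level $\tau$.*

*Proof.* Put $c_1=\delta\varepsilon/(20b)$, and choose $H>4$ with $(1-4/H)^{-1}\le1+c_1$. Let $\alpha>0$ be a small constant, fixed at the end, and let $J=\lceil1/\alpha\rceil$. For $0\le j\le J$ define

$$a_j=(C_0+1)H^{J-j},\qquad\tau_j=\Lambda^{-a_j},$$

and take $\tau=\tau_0$. Assume (E), (C) and the conclusion of Lemma 6, and suppose that $V$ is a counterexample. We show that the pairing then belongs to a family of events of total probability $o(1)$.

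*Choosing a scale.* Let $g(j)$ be the largest value of $\#\{i:\|\Pi_{V'}e_i\|\le\tau_j\}$ over subspaces $V'\subseteq V$ of codimension at most $j$. The function $g$ is nondecreasing and at most $n$, so $g(j+1)\le g(j)+\alpha n$ for some $j<J$. Fix this $j$ and a maximizing $V'$, and put

$$W=\{i:\|\Pi_{V'}e_i\|>\tau_j\}.$$

The complement of $W$ contains at least $\delta n_s$ pixels of each segment. Lemma 6, applied to a unit vector of $V'$, gives $|W|\ge\varepsilon n$.

*Building a forest.* Let $\omega_i$ be the number of links from $i$ to $W$. By (E),

$$\sum_i\omega_i(b-\omega_i)=\mathbf 1_W^T(b^2\,\mathrm{Id}-R^2)\mathbf 1_W\ge0.09\,b^2\delta|W|.$$

So at least $\delta\varepsilon n/3$ pixels have $0<\omega_i<b$.

Let each pixel $i$ select $\min(\omega_i,2)$ of its links to $W$. The bipartite graph joining pixels to the links they select has maximum degree at most 2, so it is a union of two matchings. Since $\sum_i\omega_i/b=|W|$, one of the matchings has size at least

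$$\tfrac12\sum_i\min(\omega_i,2)\ge|W|+\frac{\delta\varepsilon n}{6b}.$$

This matching gives each matched pixel a *parent* in $W$, and different pixels use different links. The cycles of the parent map are therefore vertex-disjoint cycles of the graph. Remove one assignment from each. By (C), we obtain an acyclic parent map defined on at least $|W|+2c_1n$ pixels.

In each link from a pixel to its parent, call the half-edge at the child *up* and the one at the parent *down*. There are at most $J2^n3^{bn}$ choices for $j$, $W$ and the sets of up and down half-edges.

*Exposing the forest.* For fixed choices, consider the following process in the pairing model. Condition on the up half-edges being paired with the down half-edges, and on the pairing of all the others. In each segment a uniform bijection remains to be exposed. Put

$$\rho=\Lambda^2\tau_j,\qquad\Gamma=\tau_{j+1}/(3\rho),$$

and start with the matrix $\Sigma=\rho^2\,\mathrm{Id}$ on $\mathbb R^W$.

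At each step take the first pixel whose only unexposed half-edge is an up half-edge, and stop if there is none. Its row of $T$, restricted to the columns $W$, is $y+e_l$, where $y$ is already known and $l\in W$ is its parent. Call a pixel $l\in W$ *cheap* if

$$(y+e_l)^T\Sigma^{-1}(y+e_l)\le\Gamma^2.$$

Expose the parent $l$ and add $(y+e_l)(y+e_l)^T$ to $\Sigma$. Call the step a *coincidence* if there were at most $\alpha n$ cheap pixels and the parent is one of them.

*A counterexample forces many coincidences.* For the choices obtained from $V$ the parent map is acyclic, so the process runs for at least $|W|+2c_1n$ steps.

Let $x\in V'$ be a unit vector, and let $x_W$ be its restriction to $W$. Then $\|Tx_W\|\le\tau_0+Q\sqrt n\,\tau_j\le\rho$, so $x_W^T\Sigma x_W\le2\rho^2$ at all times. If $l$ and $l'$ are cheap at the same step, the Cauchy–Schwarz inequality gives

$$|x_l-x_{l'}|\le2\sqrt2\,\Gamma\rho\le\tau_{j+1}.$$

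So for $V''=\{x\in V':x_l=0\}$ we have $\|\Pi_{V''}e_i\|\le\tau_{j+1}$ at all cheap pixels and at all pixels outside $W$. By the choice of $j$, there are at most $\alpha n$ cheap pixels at every step.

No step decreases $\det\Sigma$, and a step whose parent is not cheap multiplies it by more than $\Gamma^2$. Also $\Sigma\preceq2Q^2\,\mathrm{Id}$ throughout. The number of such steps is therefore at most

$$|W|\,\frac{\ln(2Q^2/\rho^2)}{\ln\Gamma^2}\le\frac{|W|\,a_j}{a_j-a_{j+1}-3}\le|W|+c_1n.$$

Hence there are at least $c_1n$ coincidences.

*Many coincidences are unlikely.* Discard the steps at which fewer than $c_1n/(2k)$ down half-edges remain in the current segment. There are at most $c_1n/2$ of them. At every other step a coincidence has conditional probability at most $2kb\alpha/c_1$. Summing over all choices, the probability of $c_1n$ coincidences is at most

$$J\,2^n3^{bn}\cdot2^n(2kb\alpha/c_1)^{c_1n/2}.$$

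This is $o(1)$ when $\alpha$ is small enough. ∎

### A.3 Exchanging two links

From now on "fills" refers to the level $\tau$ of Lemma 7. Put $\eta=\tau^7$, and call a subspace *null* if $\|Tx\|\le\eta\|x\|$ on it. Let $N$ be the number of eigenvalues of $T$ in $[-\eta,\eta]$. It equals the largest dimension of a null subspace.

Say that $V$ is *$r$-rich* in $A_s$ if every subspace of $V$ of codimension at most $r$ fills $A_s$. If the conclusion of Lemma 7 holds, a null subspace of dimension greater than $J+3k$ is 3-rich in some segment. Otherwise, intersecting $k$ subspaces of codimension at most 3 would contradict the lemma.

Fix $s$. Choose two directed links $(i,j)$ and $(i',j')$ of $A_s$ uniformly and independently, and replace them by $(i,j')$ and $(i',j)$. Reject the move if the four pixels are not distinct or the new graph is not simple. Rejection has probability $O(1/n)$. Let $R'$ be the result. The move is an involution on graphs with two marked directed links, so $(R,R')$ and $(R',R)$ have the same law.

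For an accepted move put $u=e_i-e_{i'}$, $v=e_j-e_{j'}$ and $F=[u\ v]$. Then $R'=R+FEF^T$, where $E$ is the $2\times2$ matrix with zero diagonal and off-diagonal entries $-1$. Define

$$\Phi(R)=\ln|\det(T+\mathrm i\eta)|,\qquad B=\eta F^T(T^2+\eta^2)^{-1}F.$$

Since $E^{-1}=E$, the matrix determinant lemma gives

$$\Phi(R')-\Phi(R)=\ln\big|\det\big(E+F^T(T+\mathrm i\eta)^{-1}F\big)\big|\ge\ln\det B. \tag{3}$$

For the inequality, note that the matrix has the form $X-\mathrm iB$ with $X$ real symmetric. Its determinant is $\det B$ times a product of two factors $\mu-\mathrm i$ with $\mu$ real.

We have two lower bounds on $B$:

$$B\succeq\frac{\eta}{Q^2}\,\mathrm{Id},\qquad B\succeq\frac1{2\eta}F^T\Pi_VF\quad\text{for every null }V. \tag{4}$$

The first uses $F^TF=2\,\mathrm{Id}$. The second follows from $(y^Tx)^2\le y^T(T^2+\eta^2)^{-1}y\cdot x^T(T^2+\eta^2)x$ with $x=\Pi_Vy$.

Put $h=\ln(2Q^2/\tau^2)$. In the next two claims $R$ is fixed, and the probability is over the move.

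**(a)** *If some null $V$ is 1-rich in $A_s$, then $\Phi(R')-\Phi(R)<-h$ with probability at most $\delta$.*

Given $i'$, the space $\{x\in V:x_{i'}=0\}$ fills $A_s$, and $i$ is uniform in $A_s$. So $\|\Pi_Vu\|>\tau$ with probability at least $1-\delta$. If the move is then accepted, (4) shows that one eigenvalue of $B$ is at least $\tau^2/(2\eta)$ and the other is at least $\eta/Q^2$. Hence $\det B\ge e^{-h}$, and (3) applies. A rejected move does not change $\Phi$.

**(b)** *If (E) holds and some null $V$ is 3-rich in $A_s$, then $\Phi(R')-\Phi(R)>h$ with probability at least $1/100$.*

Fix $(i',j')$. Let $V'=\{x\in V:x_{i'}=x_{j'}=0\}$ and $f_l=\Pi_{V'}e_l$. Call a link $ij$ of $A_s$ *tight* if $\|f_i\|,\|f_j\|>\tau$ and the lines spanned by $f_i$ and $f_j$ make an angle of at most $\tau/n$.

Consider a connected component of the graph of tight links, and a pixel $l$ in it. All the vectors $f_i$ of this component are within distance $\tau$ of the span of $f_l$. Their projections on $\{x\in V':x_l=0\}$ thus have norm at most $\tau$. That space fills $A_s$, so the component has fewer than $n_s/2$ pixels.

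By (E), a set of $m\le n_s/2$ pixels has at least $bm/40$ outgoing links. Summing over the components, at least a fraction $1/40$ of the links are not tight. At most a fraction $2\delta$ have an endpoint $l$ with $\|f_l\|\le\tau$. So with probability at least $1/40-2\delta-o(1)\ge1/100$, the move is accepted and

$$\det(F^T\Pi_{V'}F)\ge\tau^4\sin^2(\tau/n)\ge\tau^8.$$

Here we used $\Pi_{V'}u=f_i$ and $\Pi_{V'}v=f_j$. By (4), $\det B\ge\tau^8/(4\eta^2)>e^h$. Now (3) proves (b).

To finish, let $\mathcal E_s$ be the event that the hypothesis of (b) holds and $N\ge t+2$. An accepted move leaves $T$ unchanged on $\{u,v\}^\perp$. So on $\mathcal E_s$ the graph $R'$ has $N(R')\ge t$, and it has a null subspace that is 1-rich in $A_s$. Apply (b) to $R$, interchange $R$ and $R'$, and apply (a). This gives

$$\tfrac1{100}\Pr[\mathcal E_s]\le\delta\,\Pr[N\ge t].$$

For $t\ge J+3k$, the events $\mathcal E_s$ cover $\{N\ge t+2\}$ up to probability $o(1)$. Therefore

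$$\Pr[N\ge t+2]\le\tfrac12\Pr[N\ge t]+o(1),$$

where the last term does not depend on $t$. Iterating proves Theorem 1. ∎

## B Proofs of Proposition 3 and Theorem 4

### B.1 Proposition 3

We work in the pairing model. For a labeling $x$ of $A_s$ by $1,\dots,K$, its *table* records how many links each pixel has to each label. Let $p_s(x)$ be the largest probability of any one table. We first show that

$$\sum_{x\text{ not constant}}p_s(x)=o(1). \tag{5}$$

Suppose that $x$ differs from its most common label on a set $U$ of $m\le\varepsilon'n$ pixels. A feasible table specifies the at most $bm$ pixels that have a link to $U$. Flag these and apply Lemma 5 with $\sigma=0$. This gives $p_s(x)\le C^m(m/n)^{3m/2}$. There are at most $C^m(n/m)^m$ such labelings, so their total contribution is $o(1)$ for small $\varepsilon'$.

For each remaining labeling fix a most likely table. Let $z$ list the label of the partner of each half-edge. Choose a pixel of $A_s$ uniformly. Let $X$ be its label, $Z=(Z_1,\dots,Z_b)$ its entries of $z$, and $Y$ its row of the table. Let $\mu$ be the law of $X$, and $\nu$ the average of the laws of the pairs $(X,Z_j)$. For feasible $z$, the law $\nu$ is symmetric with marginals $\mu$.

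Write $m_{ac}=bn_s\nu(a,c)$, and let $\mathsf H$ denote entropy. The probability of a given feasible $z$ is

$$\frac{\prod_{a<c}m_{ac}!\;\prod_a(m_{aa}-1)!!}{(bn_s-1)!!}\le n^Ce^{-bn_s\mathsf H(\nu)/2}.$$

There are polynomially many joint laws of $(X,Z)$. For each of them there are at most $e^{n_s\mathsf H(\mu)}$ labelings, and for each labeling at most $e^{n_s\mathsf H(Z|X,Y)}$ lists $z$ that give its table. So one joint law contributes at most $n^Ce^{n_s\Psi}$ to (5), where

$$\Psi=\mathsf H(\mu)+\mathsf H(Z|X,Y)-\tfrac b2\mathsf H(\nu).$$

Each $Z_j$ is determined by $Y$ and the other entries of $Z$. Hence $\mathsf H(Z|X,Y)\le\sum_{l\ne j}\mathsf H(Z_l|X)$. Averaging over $j$ and using concavity bounds this by $(b-1)(\mathsf H(\nu)-\mathsf H(\mu))$. Therefore

$$\Psi\le(\tfrac b2-1)\big(\mathsf H(\nu)-2\mathsf H(\mu)\big)\le0.$$

Suppose $\Psi=0$. Then every $(X,Z_j)$ has law $\mu\times\mu$. Moreover, given $(X,Y)$, any $b-1\ge2$ of the $Z_j$ are independent with law $\mu$. The number of $Z_j$ equal to a label $a$ then has conditional variance $b\mu(a)(1-\mu(a))$. This number is determined by $Y$, so $\mu$ is a point mass.

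By compactness, $\Psi\le-c$ when $\max_a\mu(a)\le1-\varepsilon'$. This proves (5).

Now take a partition of $I$ into at most $K$ sets, with defect at most $1/(2Q)$, and view it as a labeling. Let $i'$ be the first pixel of the set containing $i$. The number of links from $i$ to a set $A$ of the partition is an integer within $1/4$ of

$$\Big(d_iP_{i'A}-\sum_{j\in A}S^0_{ij}\Big)\Big/w.$$

So all the tables are determined by the labeling and by the table rows of the first pixels. Those rows have at most $(b+1)^{K^2}$ possible values.

The segments are independent. By (5), the probability that some such labeling is not constant on every segment is at most

$$(b+1)^{K^2}\big((K+o(1))^k-K^k\big)=o(1).\qquad∎$$

### B.2 Theorem 4

Scale the similarities so that $w=1$. Write $O^*(\cdot)$ for a bound up to a factor $\Lambda^{O(1)}$ with an absolute exponent. The degrees of $S$ and $\tilde S$ lie in $[2,Q]$. So the maximum norm, the Euclidean norm and the two degree-weighted norms agree up to $O^*(1)$, and $\|\tilde P-P\|=O^*(\zeta^2)$. Each transition matrix is self-adjoint for its own degree-weighted inner product.

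Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $\hat P$. The matrices $S^0-\theta_lD$ are deterministic and satisfy (2). By Theorem 1, w.h.p. each $S-\theta_lD$ has at most $(\log_2n)/k$ eigenvalues in the interval of that theorem. Assume this and the conclusion of Proposition 3. The rest of the proof is deterministic, with $C$ large.

If $Pz=\theta_lz$, then $\|(\tilde P-\theta_l)z\|=O^*(\zeta^2)\|z\|$. So $\tilde P$ has an eigenvalue $\tilde\theta_l$ within $\zeta/2$ of $\theta_l$. Let $V_l$ be the span of its eigenvectors with eigenvalues within $\zeta$ of $\tilde\theta_l$. All other eigenvalues are at least $\zeta/2$ from $\theta_l$, so $z$ is within $O^*(\zeta)\|z\|$ of $V_l$.

Every $x\in V_l$ satisfies $\|(S-\theta_lD)x\|=O^*(\zeta)\|x\|$. Hence $\dim V_l\le(\log_2n)/k$, and step 2 examines $V=V_1+\dots+V_k$. Each segment indicator is a degree-orthogonal sum of eigenvectors of $P$ with eigenvalues among the $\theta_l$. It is therefore within $O^*(\zeta)$ of $V$.

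Normalize the vectors of step 3 so that $v_l(j_l)=\|v_l\|_\infty=1$. They form a basis of $V$ that is triangular on the pivots. If $x=\sum_l c_lv_l$ has modulus at most 1 at the pivots, induction gives $|c_l|\le2^{l-1}$, and so $\|x\|_\infty\le2^r\le n$. It follows that the vector of $V$ that agrees with a segment indicator at the pivots is within $O^*(\zeta)<1/2$ of it at every pixel.

The correct labeling of the pivots thus produces $\Delta$. Its defect for $\tilde P$ is $O^*(\zeta^2)\le\zeta$, so it passes the test in step 5.

Any partition that passes this test has defect at most $2\zeta\le1/(2Q)$ for $P$. By Proposition 3 its sets are unions of segments. Hence $\Delta$ is the only passing partition with the most sets. ∎
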